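\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\spn}{sp}

\title{Model-free Reinforcement Learning in Open Worlds:\\
Regret Is Governed by the Rate of Novelty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model-free learner represents only a value function and a policy. We ask when
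this is enough for learning on a single trajectory. The learner is given a finite
class $\calF$ of value--policy pairs with values in $[0,H]$, one of which
satisfies the average-reward Bellman inequality. Nothing else is assumed:
rewards and transitions may be chosen by an adaptive adversary, and no part of
the state space needs to recur. We give an algorithm whose regret over $T$ steps
with $A$ actions is
$\otil\big(H\min_m\{m\ln|\calF|+A\,\Gamma_T(m)\}\big)$. Here $\Gamma_T(m)$ adds
up, over windows of length $m$, the effective number of distinct next-state
distributions met in the window. We call this number the \emph{novelty} of the
window. The algorithm does not need to know it. We prove a lower bound for every
growth rate of novelty, which matches up to logarithms for constant $A$ and holds
even in stationary MDPs with a realizable optimal value function. In particular,
if novelty grows as $m^\alpha$, the minimax regret is of order
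$T^{1/(2-\alpha)}$.
\end{abstract}

\section{Introduction}

In continuing reinforcement learning (RL), an agent acts in an unknown environment
without resets and tries to maximize its long-run average reward. Model-free
methods are attractive here because a good value function may be simple even when
the environment is far too complex to describe.

\citet{wei2020} gave the first model-free regret bound for general weakly
communicating Markov decision processes (MDPs). Part of their motivation was that
such methods should extend to large problems through function approximation.
\citet{dong2022} later showed that a variant of their Q-learning algorithm works
without the Markov property. Both results need a finite table of states.

With general function approximation, a correct value function in the class is not
enough. A tree can show the learner a new state at every step and reveal nothing
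until the last one \citep{krishnamurthy2016}. Positive results therefore place a
\emph{global} condition on the dynamics, such as low rank, or one distribution
that covers everything the agent can ever encounter. An environment that keeps
producing new situations violates such conditions, however slowly it produces
them.

In this paper we show that no global condition is needed. What matters is how
\emph{fast} new situations arrive. The novelty of a time window is the mass of
the smallest measure that dominates all next-state distributions used in that
window. It equals $1$ if states are drawn afresh from a fixed distribution,
however large its support. For deterministic dynamics it equals the number of
distinct states visited. Our results are as follows (see also
Table~\ref{tab:compare}).

\begin{itemize}
\item One algorithm has regret
$\otil(H\min_m\{m\ln|\calF|+A\Gamma_T(m)\})$ in every environment for which the
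class contains a solution of the Bellman inequality (Theorem~\ref{thm:upper}).
The bound is in terms of the novelty of the realized trajectory.

\item For every growth rate of novelty, the dependence on $T$, $H$,
$\ln|\calF|$ and the novelty itself is optimal up to logarithms
(Theorem~\ref{thm:lower}). As novelty goes from bounded to linear, the minimax
exponent of $T$ takes every value between $1/2$ and $1$.
\end{itemize}

For example, suppose the transitions have bounded density with respect to an
unknown base measure. The regret is then $\otil(\sqrt T)$. It remains
$\otil(\sqrt T)$ if an adversary moves the agent to an entirely new part of the
state space $\sqrt T$ times without notice. Restarting a $\sqrt T$-regret learner
after each move would give only $T^{3/4}$.

\begin{table}[t]
\centering\small
\caption{Regret bounds for average-reward RL on one trajectory, without
logarithmic factors. $S$ is the number of states, $H$ bounds the span of the value
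function, and $\lambda=\ln|\calF|$. The second and third rows show only the
dependence on $T$. All bounds are capped at $T$.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Regret} & \textbf{Environment}\\ \hline
\citet{wei2020} & $H(SA)^{1/3}T^{2/3}$ & tabular MDP\\
\citet{dong2022} & $T^{4/5}$ ($T^{2/3}$ if $T$ is known) & finitely many agent states, no distortion\\
\citet{he2024} & $\sqrt T$ & MDP, completeness, eluder-type condition\\ \hline
Theorem~\ref{thm:upper} & $H\min_m\{m\lambda+A\Gamma_T(m)\}$ & any satisfying Assumption~\ref{ass}\\
Corollary~\ref{cor}(a) & $H\sqrt{CAT\lambda}+HCAL$ & density at most $C$, $L$ changes of base measure\\
Corollary~\ref{cor}(b) & $H(CAT)^{\frac1{2-\alpha}}\lambda^{\frac{1-\alpha}{2-\alpha}}$ & novelty $Cm^\alpha$\\ \hline
lower bound (Theorem~\ref{thm:lower}) & $H(CT)^{\frac1{2-\alpha}}(A\lambda)^{\frac{1-\alpha}{2-\alpha}}$ & novelty $\order(Cm^\alpha)$, stationary MDP\\ \hline
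\end{tabular}
\end{table}

The results are statistical. The algorithm keeps a few numbers per hypothesis and
stores no past states, but its running time grows at least linearly in $|\calF|$.
Our two bounds agree in their dependence on $A$ when novelty is bounded. In
general they may differ by a factor of up to $A$.

\section{Related Work}

For episodic MDPs, learning with general function classes is possible under low
Bellman rank \citep{jiang2017}, or under Bellman completeness together with
coverability \citep{xie2023}. For average reward, $\sqrt T$ regret is known for
linear MDPs \citep{wei2021} and under completeness with an eluder-type condition
\citep{he2024}. Bounded transition density, also called pushforward coverability,
was used by \citet{xie2021} to learn from offline data with realizability alone.
\citet{mhammedi2024} use it online, with a simulator that can reset to earlier
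states. These are the closest results that avoid completeness. Each assumes a
fixed MDP and a condition on the whole state space.

A second line of work drops the fixed MDP but keeps a finite state space. It
includes agent states \citep{dong2022} and episodic games against an opponent whose
actions are hidden. For the latter, \citet{tian2021} proved regret $K^{2/3}$ over
$K$ episodes, and \citet{appel2025} and \citet{liu2026} obtained $\sqrt K$.

In supervised online learning, adversaries with bounded density are studied as
smoothed adversaries \citep{haghtalab2021,block2024}. Conditions on how fast a
process visits new regions govern universal consistency \citep{hanneke2021}.
Novelty plays a similar role here for control. As a formula, it is the normalizing
sum of \citet{shtarkov1987}. The same formula, applied to the occupancy measures of
all policies, gives coverability \citep{xie2023}. We apply it to the transitions
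that occurred in one window.

The algorithm borrows several ideas. Hypotheses that bid for control appear in the
economy of \citet{baum1999}. Treating hypotheses as bettors in a non-stationary
environment is the method of \citet{appel2025}, whose hypotheses are sets of
models. Our price has the form of the reservation price of \citet{weitzman1979},
and our action distribution is a matrix scaling \citep{sinkhorn1967}. Finally,
\citet{wei2020} control the drift of their value estimate by noting that it can
fall only a bounded amount at each state. Lemma~\ref{lem:key} is a version of that
observation which needs no table.

\section{Preliminaries}

The state space $\calX$ is a standard Borel space, and there are $A$ actions. At
step $t$ the learner sees $x_t$ and chooses $a_t$. The environment then draws a
reward $r_t\in[0,1]$ and a state $x_{t+1}$. Their law may depend arbitrarily on
$a_t$ and on the history $\calH_t=(x_1,a_1,r_1,\dots,x_t)$.

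The learner knows the horizon $T\ge2$, an integer $H\geq1$, and a finite class
$\calF$ with $|\calF|\geq3$. Each hypothesis $f\in\calF$ consists of a measurable
value function $v_f:\calX\to[0,H]$ and a measurable policy $\pi_f(\cdot|x)$, which
may be randomized. We write $\lambda=\ln|\calF|$ and $y_+=\max\{y,0\}$. The
notation $\otil$ hides logarithms of $T$, $A$, $H$ and $1/\delta$.

\begin{assumption}[Bellman inequality]\label{ass}
There are $f^*\in\calF$ and $J^*\in[0,1]$ such that, for every $t$ and every
history,
\[
\sum_a\pi_{f^*}(a|x_t)\,\E\big[r_t+v_{f^*}(x_{t+1})\,\big|\,\calH_t,a_t=a\big]
\;\ge\;J^*+v_{f^*}(x_t).
\]
\end{assumption}

Neither $f^*$ nor $J^*$ is known. The regret is $R_T=\sum_{t=1}^T(J^*-r_t)$.

In an MDP, the assumption holds with the optimal gain $J^*$ whenever $\calF$
contains a solution of the Bellman optimality equation and its greedy policy. If
that solution is only approximated within $\zeta$ in sup norm, the assumption holds
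with gain $J^*-2\zeta$. In a zero-sum stochastic game, it holds for a bounded
solution of the average-reward Shapley equation and its maximin policy, whatever
the opponent does.

To define novelty, let $(\calG_t)$ be any filtration such that $\calG_t$ contains
$\calH_t$ and $a_t$. It may also contain information that the learner never sees.
Let $P_t$ be the conditional law of $x_{t+1}$ given $\calG_t$.

\begin{definition}[Novelty]
The novelty of a time interval $I$ is
\[
\Gamma(I)=\min\{\nu(\calX):\ \nu\text{ is a measure with }\nu\ge P_t\text{ for all }t\in I\}
=\int\max_{t\in I}dP_t .
\]
Cut $\{1,\dots,T\}$ into consecutive windows of length $m$, the last possibly
shorter. The sum of their novelties is $\Gamma_T(m)$.
\end{definition}

We have $1\le\Gamma(I)\le|I|$. Novelty is subadditive, so
$\Gamma_T(2m)\le\Gamma_T(m)$. The filtration is used only in the analysis, and
different choices give different bounds.
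\begin{itemize}
\item If $P_t\le C\mu$ on $I$ for a probability measure $\mu$, then
$\Gamma(I)\le C$.
\item If $\calG_t$ contains $x_{t+1}$, then $\Gamma(I)$ is the number of distinct
states reached during $I$.
\item If each state is drawn from a law determined by a latent variable, and
$\calG_t$ reveals that variable, then $\Gamma(I)$ is at most the number of
distinct latent values in $I$.
\end{itemize}

\section{An Auction Among Value Functions}\label{sec:alg}

The obstacle to learning from realizability is that a wrong hypothesis can excuse
a poor reward by claiming that the next state is valuable. If each hypothesis makes
this claim about different states, they can only be refuted one at a time. Our
algorithm tests many hypotheses at once, and it limits how often any one state can
serve as an excuse.

Time is divided into \emph{blocks} of length $n\ge A$ (Algorithm~\ref{alg:block}).
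Within a block we fix a target gain $J\in[0,1]$ and a distribution $w$ on $\calF$,
and we write $\avg{y_f}=\sum_fw_fy_f$. Each hypothesis carries a \emph{handicap}
$c_{f,t}$ and bids $v_f(x)-c_{f,t}$ for state $x$. The \emph{price} $V_t(x)$ and the
\emph{excesses} $e_{f,t}(x)$ are defined by
\begin{equation}\label{eq:price}
e_{f,t}(x)=\big(v_f(x)-c_{f,t}-V_t(x)\big)_+,\qquad
\avg{e_{f,t}(x)}=\gamma:=\frac{2AH}{n}.
\end{equation}
The price exists and is unique, because the average excess decreases continuously
from $\infty$ to $0$ as the price rises, and strictly so while it is positive.

A hypothesis that bids above the price places a \emph{stake} on its own
temporal-difference error. The stake is added to its handicap, so it bids less
everywhere for the rest of the block. The next lemma chooses the action. It keeps
every bet faithful to the bettor's own policy, and it makes the total stake the
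same for every action that can be played.

\begin{lemma}\label{lem:balance}
Let $\rho$ be a distribution on $\calF$, and let $\pi_f$, $f\in\calF$, be
distributions on actions. There are a distribution $p$ on actions, shares
$s_f(a)\in[0,1]$ and numbers $\theta_f\in[0,1]$ such that
\[
p(a)s_f(a)=\theta_f\pi_f(a)\ \text{ for all }f,a,
\qquad
\sum_f\rho_fs_f(a)=\frac1A\ \text{ whenever }p(a)>0 .
\]
\end{lemma}

For deterministic policies there is an explicit solution. Play an action whose
supporters have $\rho$-mass $q\ge1/A$, give each supporter the share $1/(Aq)$, and
give the other hypotheses share $0$.

\begin{algorithm}[t]
\caption{\textsc{Auction}$(w,J,n)$, with the steps of the block numbered $1,\dots,n$}
\label{alg:block}
\DontPrintSemicolon
Set $c_{f,1}=0$ for all $f$.\;
\For{$t=1,\dots,n$}{
Compute $V_t(x_t)$ and $e_{f,t}(x_t)$ from \eqref{eq:price}.\;
Apply Lemma~\ref{lem:balance} to $\rho_f=w_fe_{f,t}(x_t)/\gamma$ and
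$\pi_f(\cdot|x_t)$ to get $p$ and $s$.\;
Play $a_t\sim p$ and observe $r_t$ and $x_{t+1}$.\;
Set the stakes $b_{f,t}=\frac12e_{f,t}(x_t)s_f(a_t)$ and the handicaps
$c_{f,t+1}=c_{f,t}+b_{f,t}$.\;
Set $d_{f,t}=r_t-J+v_f(x_{t+1})-v_f(x_t)$.\;
Evaluate the function $o_t(x)=\frac nH\avg{b_{f,t}\,e_{f,t+1}(x)}$ at $x=x_{t+1}$.\;
}
\Return the scores $X_f=\sum_tb_{f,t}(d_{f,t}+b_{f,t})$ and the overhead
$O=4H+\sum_to_t(x_{t+1})$.
\end{algorithm}

\begin{algorithm}[t]
\caption{Main algorithm}
\label{alg:main}
\DontPrintSemicolon
\textbf{Define:} $\Lambda=\lceil\ln(2|\calF|T/\delta)\rceil$, $\eta=1/(64H^2)$, and
$n_0$, the least power of two with $n_0\ge A$.\;
\For{\emph{stages} $n=n_0,2n_0,4n_0,\dots$}{
Set $B_n=64Hn\Lambda$, $U=1$ and $\sigma=1$.\;
\For{\emph{trials} $1,2,\dots$}{
Set $J=(U-\sigma)_+$, and set the wealth $W_f=1$ for all $f$.\;
\For{\emph{blocks} $1,2,\dots$}{
Run \textsc{Auction}$(w,J,n)$ with $w\propto W$, then set $W_f\leftarrow W_f(1+\eta X_f)$.\;
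If the time is a multiple of $2n$ and the total overhead of the stage is at least
$B_n\log_2T$, end the stage.\;
Otherwise, if $\sum(J-r_t)-\sum O>B_n$ over this trial, end it as
\emph{rejected}: $U\leftarrow J$, $\sigma\leftarrow\min\{2\sigma,1\}$.\;
Otherwise, if the trial has lasted $B_n/\sigma$ steps, end it as \emph{accepted}:
$\sigma\leftarrow\sigma/2$.\;
}}}
\end{algorithm}

Algorithm~\ref{alg:main} settles the bets after each block. Its two outer loops
remove prior knowledge. \emph{Trials} search for $J^*$ while maintaining an upper
bound $U$ on it. \emph{Stages} double the block length whenever the observed
overhead becomes large.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, for any filtration $(\calG_t)$ as above,
Algorithm~\ref{alg:main} ensures with probability at least $1-\delta$ that
\[
R_T=\order\Big(H\min_{m\in\{1,2,4,\dots\}}
\Big\{m\,\ln\frac{|\calF|T}{\delta}\,\log T+A\,\Gamma_T(m)\Big\}\Big).
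\]
\end{theorem}

Novelty is charged additively. The term $m\ln|\calF|$ is the cost of identifying a
good hypothesis, and it is not paid again when the agent enters a new region.

\begin{corollary}\label{cor}
Algorithm~\ref{alg:main} with $\delta=1/T$ has the following guarantees.
\begin{enumerate}
\item[(a)] Suppose Assumption~\ref{ass} holds and $P_t\le C\mu_t$, where the
probability measure $\mu_t$ changes at most $L$ times. The measures and the change
times may be unknown and chosen adaptively. Then
$\E R_T=\otil(H\sqrt{CAT\lambda}+HCAL)$.
\item[(b)] Suppose Assumption~\ref{ass} holds and $\E\Gamma(I)\le C|I|^\alpha$
whenever $|I|\le T/\lambda$, where $C\geq1$ and $0\le\alpha\le1$. Then
$\E R_T=\otil\big(H(CAT)^{\frac1{2-\alpha}}\lambda^{\frac{1-\alpha}{2-\alpha}}\big)$.
\item[(c)] Suppose $|\calX|=S$ and some pair $(v,\pi)$ with values in $[0,H]$
satisfies the Bellman inequality. With a f inite grid as $\calF$, we have
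$\E R_T=\otil(HS\sqrt{AT})$ if $\pi$ is deterministic, and $\otil(HSA\sqrt T)$ in
general.
\end{enumerate}
\end{corollary}

With $L=0$, part (a) applies to smoothed adversarial dynamics with an unknown base
measure, and hence to pushforward-coverable MDPs without resets.

For an example of (b), let a hidden context $z_t$ follow a simple random walk on
$\mathbb Z$. Given the past and the next context $z$, let the next state have density
at most $C$ with respect to an unknown $\mu_z$. The walk visits $\order(\sqrt m)$
sites in $m$ steps on average, so the regret is $\otil(T^{2/3})$. This process has no
stationary distribution, and no finite measure need dominate its transitions.

Part (c) covers finite agent states and average-reward games with a hidden opponent.
In that case the running time is exponential in $S$.

\subsection{Proof of Theorem~\ref{thm:upper}}

The proof rests on five lemmas, proved in Appendix~\ref{app:upper}. The first says
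that the average score measures the reward actually collected. All value functions
cancel, apart from the overhead.

\begin{lemma}\label{lem:score}
In every block, $-3H\le V_t\le H$, $\ b_{f,t}\le2H$, $\ \sum_tb_{f,t}\le4H$ and
$0\le o_t\le4H$. Moreover,
\[
\avg{X_f}\le\frac Hn\Big(\sum_{t=1}^n(r_t-J)+O\Big).
\]
\end{lemma}

The second is the key step. It holds on every trajectory and for every state,
visited or not.

\begin{lemma}\label{lem:key}
In every block and for every $x\in\calX$, $\ \sum_{t=1}^no_t(x)\le8AH$.
\end{lemma}

A state $x$ contributes overhead when a hypothesis bets while overbidding for $x$.
The bet raises that hypothesis's handicap, which lowers a smoothed price at $x$. This
price can fall by only $4H$ in a block. Integrating Lemma~\ref{lem:key} against a
dominating measure brings in the novelty.

\begin{lemma}\label{lem:overhead}
With probability at least $1-\delta/2$, the total overhead of every stage $n$ is at
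most $20AH\,\Gamma_T(n)+4H\Lambda$.
\end{lemma}

Next, $f^*$ is unlikely to lose almost all its wealth when the target is attainable.
By Lemma~\ref{lem:score}, the collected reward then stays close to the target.

\begin{lemma}\label{lem:sound}
With probability at least $1-\delta/2$, no trial with $J\le J^*$ is rejected.
\end{lemma}

\begin{lemma}\label{lem:stage}
On the event of Lemma~\ref{lem:sound}, the regret in every stage $n$ is at most
$80B_n\log_2T$.
\end{lemma}

Suppose both events hold, and let $n^\dagger$ be the block length of the last stage.
Summing Lemma~\ref{lem:stage} over the stages gives
$R_T\le160B_{n^\dagger}\log_2T$.

Fix a power of two $m$. If $m<A$, then $A\Gamma_T(m)\ge AT/m\ge T\ge R_T$. If
$m\ge n^\dagger$, then $R_T\le160B_m\log_2T$. In the remaining case
$n=n^\dagger/2\ge m\ge n_0$, and stage $n$ was completed. The stopping rule and
Lemma~\ref{lem:overhead} then give
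\[
B_n\log_2T\le20AH\,\Gamma_T(n)+4H\Lambda\le20AH\,\Gamma_T(m)+B_n/16 .
\]
Hence $R_T\le320B_n\log_2T=\order(AH\,\Gamma_T(m))$. \qed

\section{A Lower Bound for Every Rate of Novelty}\label{sec:lower}

A \emph{profile} is a continuous nondecreasing function
$\psi:[1,\infty)\to[1,\infty)$ with $\psi(1)=1$ and with $\psi(m)/m$ nonincreasing. An
example is $\psi(m)=\min\{m,Cm^\alpha\}$. We say that an environment \emph{has
profile} $\psi$ if, under every learner and for some filtration,
\[
\E\Gamma(I)\le18\,\psi(|I|)\qquad\text{for all intervals with }|I|\le T/\lambda .
\]
Longer windows play no role, since for them Theorem~\ref{thm:upper} gives a bound
larger than $T$. In such an environment the theorem gives
\begin{equation}\label{eq:profile}
\E R_T=\otil\Big(\min\Big\{T,\ H\min_{m\ge1}\Big(m\lambda+\frac{AT\psi(m)}m\Big)\Big\}\Big).
\end{equation}
In this section $\lambda$ denotes an upper bound on $\ln|\calF|$.

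\begin{theorem}\label{thm:lower}
There are absolute constants $c,c'>0$ with the following property. Let $\psi$ be a
profile, and suppose $A\ge3$, $H\ge2\log_2T+4$, $\lambda\ge\ln T$ and
$T\ge c'A\lambda$. Then there are a class $\calF$ with $\ln|\calF|\le\lambda$ and a
family of finite, weakly communicating MDPs with a common reward function such that:
\begin{enumerate}
\item each MDP has profile $\psi$, and $\calF$ contains its optimal value function
and policy;
\item every learner, on some MDP of the family, has
\[
\E R_T\ge\frac c{\ln^2T}\,
\min\Big\{T,\ H\min_{m\ge1}\Big(Am\lambda+\frac{T\psi(m)}m\Big)\Big\}.
\]
\end{enumerate}
\end{theorem}

The two bounds differ only by logarithms and by the position of $A$. For constant
$A$, they determine the minimax regret for every profile. They also show that an
adaptive adversary is then no harder than a stationary MDP with the same profile.

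For $\psi(m)=\min\{m,Cm^\alpha\}$, the gap is $A^{\alpha/(2-\alpha)}$. So at
$\alpha=0$ the rate $H\sqrt{CAT\lambda}$ is optimal in all parameters. Its linear
dependence on $H$ contrasts with the $\sqrt H$ of tabular MDPs \citep{zhang2019}. At
$\alpha=1$, the regret is nearly linear.

\subsection{Proof sketch of Theorem~\ref{thm:lower}}

The MDP is a sequence of about $\lambda$ worlds. Each world is a binary tree of
rooms, and each room has $M$ states, redrawn uniformly at every step. Staying in a
room adds no further novelty, and changing rooms takes about $M$ steps.

The leaf rooms contain doors, one for each state and almost every action. A single
secret door raises the average reward by about $H/M$. Each attempt at another door
costs about $H$. With $\psi(n)$ rooms and $M\approx n/\psi(n)$, a world has about $An$
doors. The learner therefore either pays about $HAn$ in each world or gives up about
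$H\psi(n)/n$ per step. Appendix~\ref{app:lower} has the full proof.

\section{Conclusions}

When a class contains one solution of the Bellman inequality, the minimax regret on a
single trajectory is determined by how fast novelty arrives, up to logarithms and the
dependence on the number of actions. The Markov property, completeness, resets and
global coverage are all unnecessary. Two questions remain: the exact dependence on $A$
when novelty is unbounded, and whether the same regret is attainable without
enumerating the class.

\appendix

\section{Omitted Proofs in Section~\ref{sec:alg}}\label{app:upper}

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches
$1/\delta'$ with probability at most $\delta'$.

\subsection{Proof of Lemma~\ref{lem:balance}}

First suppose that $\pi_f(a)\ge\xi>0$ for all $f$ and $a$. For positive vectors $p$,
let
\[
G(p)=\sum_f\rho_f\ln\sum_a\frac{\pi_f(a)}{p(a)}+\frac1A\sum_a\ln p(a).
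\]
This function is invariant under scaling of $p$, and
$G(p)\ge\ln\xi+\frac1A\ln(\max_ap(a)/\min_ap(a))$. So it has a positive minimizer
$p$, which we normalize to be a distribution. Put
\[
\theta_f=\Big(\sum_a\frac{\pi_f(a)}{p(a)}\Big)^{-1},\qquad
s_f(a)=\frac{\theta_f\pi_f(a)}{p(a)} .
\]
Both lie in $[0,1]$. Setting the derivative of $G$ in $\ln p(a)$ to zero gives
$\sum_f\rho_fs_f(a)=1/A$.

For general policies, approximate them by positive ones. The variables $(p,s,\theta)$
lie in a compact set, and both identities pass to the limit along a convergent
subsequence. \qed

\subsection{Proof of Lemma~\ref{lem:score}}

By Lemma~\ref{lem:balance}, $\avg{b_{f,t}}=\gamma/(2A)=H/n$. Hence
$\avg{c_{f,t}}\le H$ for $t\le n+1$. Every bid is at most $H$, so $V_t\le H$. Also
\[
2H\ge\gamma\ge\avg{v_f(x)-c_{f,t}}-V_t(x)\ge-H-V_t(x),
\]
so $V_t\ge-3H$. It follows that $e_{f,t}\le4H$, $b_{f,t}\le2H$ and $o_t\le4H$.

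Suppose $b_{f,t}>0$. Since $e_{f,t}(x_t)\ge2b_{f,t}$,
\begin{equation}\label{eq:here}
v_f(x_t)=V_t(x_t)+c_{f,t}+e_{f,t}(x_t)\ge V_t(x_t)+c_{f,t+1}+b_{f,t}.
\end{equation}
In particular $c_{f,t+1}\le4H$, which bounds the total stake of $f$. At the next
state we always have
\[
v_f(x_{t+1})\le V_{t+1}(x_{t+1})+c_{f,t+1}+e_{f,t+1}(x_{t+1}).
\]
Subtracting \eqref{eq:here} cancels the handicap:
\[
d_{f,t}+b_{f,t}\le r_t-J+V_{t+1}(x_{t+1})-V_t(x_t)+e_{f,t+1}(x_{t+1}).
\]
Multiply by $w_fb_{f,t}$ and sum over $f$ to get
\[
\avg{b_{f,t}(d_{f,t}+b_{f,t})}
\le\frac Hn\Big(r_t-J+V_{t+1}(x_{t+1})-V_t(x_t)+o_t(x_{t+1})\Big).
\]
Now sum over $t$. The prices telescope to $V_{n+1}(x_{n+1})-V_1(x_1)\le4H$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

Fix $x$ and omit it from the notation. Define the smoothed price
\[
\Phi_t=V_t+\frac1{2\gamma}\avg{e_{f,t}^2}.
\]
By convexity, $\frac12y_+^2-\frac12z_+^2\ge z_+(y-z)$. Take $y=v_f-c_{f,t}-V_t$ and
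$z=v_f-c_{f,t+1}-V_{t+1}$, so that $y-z=b_{f,t}+V_{t+1}-V_t$. Averaging over $f$ and
using $\avg{e_{f,t+1}}=\gamma$ gives
\[
\tfrac12\avg{e_{f,t}^2}-\tfrac12\avg{e_{f,t+1}^2}
\ge\avg{b_{f,t}e_{f,t+1}}+\gamma(V_{t+1}-V_t).
\]
Equivalently,
\[
\Phi_t-\Phi_{t+1}\ge\frac{\avg{b_{f,t}e_{f,t+1}}}\gamma=\frac{o_t}{2A}.
\]
Since $e_{f,1}\le H-V_1$, we have $\Phi_1\le V_1+\frac12(H-V_1)\le H$. Also
$\Phi_{n+1}\ge V_{n+1}\ge-3H$. Therefore $\sum_to_t\le2A\cdot4H$. \qed

\subsection{Proof of Lemma~\ref{lem:overhead}}

Here $t$ denotes global time. The function $o_t(\cdot)$ is determined by $\calH_t$
and $a_t$. Hence
\[
\bar o_t:=\E[o_t(x_{t+1})\mid\calG_t]=\int o_t\,dP_t .
\]
Consider a completed block $I$, and let $\nu$ attain the minimum in the definition of
$\Gamma(I)$. The measure $\nu$ is random, but Lemma~\ref{lem:key} holds on every
trajectory. So
\[
\sum_{t\in I}\bar o_t\le\int\sum_{t\in I}o_t\,d\nu\le8AH\,\Gamma(I).
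\]

Fix a stage $n$. Whether step $t$ belongs to it is determined by $\calH_t$. We have
$0\le o_t\le4H$, and $\exp(y)\le1+2y$ on $[0,1]$. Therefore
$\exp\big(\sum(o_t(x_{t+1})-2\bar o_t)/(4H)\big)$, with the sum over the steps of the
stage so far, is a supermartingale. With probability at least $1-\delta/(2T)$, at all
times
\[
\sum o_t(x_{t+1})\le2\sum\bar o_t+4H\Lambda .
\]
The stage begins at a multiple of $n$, so its blocks are among the windows that define
$\Gamma_T(n)$. The remaining overhead of a block $I$ is $4H\le4AH\,\Gamma(I)$. A union
bound over at most $T$ stages finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sound}}

Condition on the history at the start of a trial with $J\le J^*$. Abbreviate
$b_t=b_{f^*,t}$ and $d_t=d_{f^*,t}$. By Lemma~\ref{lem:balance} and
Assumption~\ref{ass},
\begin{equation}\label{eq:fair}
\E[b_td_t\mid\calH_t]
=\tfrac12e_{f^*,t}(x_t)\,\theta_{f^*}\sum_a\pi_{f^*}(a|x_t)\,
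\E[d_t\mid\calH_t,a_t=a]\ge0 .
\end{equation}

Within a block, let $Y_t=1+\eta\sum_{i<t}b_i(d_i+b_i)$. We have $|d_i+b_i|\le4H$ and
$\sum_ib_i\le4H$, so $Y_t\in[\frac34,\frac54]$. The same bound holds for every
hypothesis, so all wealths stay positive.

Write $Y_{t+1}=Y_t(1+z)$ with $z=\eta b_t(d_t+b_t)/Y_t$. Then $|z|\le1/6$ and
$2z^2\le32\eta^2H^2b_t^2/Y_t^2\le\eta b_t^2/Y_t$. Hence
\[
\frac1{1+z}\le1-z+2z^2\le1-\frac{\eta\,b_td_t}{Y_t}.
\]
By \eqref{eq:fair}, $1/Y_t$ is a supermartingale. So is $1/W_{f^*}$ from block to
block. With probability at least $1-\delta/(2T)$, we therefore have
$W_{f^*}\ge\delta/(2T)$ throughout the trial.

Each block multiplies the total wealth by $1+\eta\avg{X_f}$. On the event above, after
any number of blocks,
\[
\frac\delta{2T}\le\sum_fW_f\le|\calF|\exp\Big(\eta\sum_{\text{blocks}}\avg{X_f}\Big).
\]
Thus $\sum_{\text{blocks}}\avg{X_f}\ge-\Lambda/\eta$. By Lemma~\ref{lem:score},
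\[
\sum(J-r_t)-\sum O\le\frac{n\Lambda}{H\eta}=B_n ,
\]
so the trial is not rejected. There are at most $T$ trials. \qed

\subsection{Proof of Lemma~\ref{lem:stage}}

Write $B=B_n$. On the event of Lemma~\ref{lem:sound}, a rejected trial has
$J>J^*\ge0$. So each rejection lowers $U$ by exactly $\sigma$, and the gap $g=U-J^*$
stays nonnegative. No trial with $\sigma=1$ is rejected, since its target is $0$.

Define the \emph{cost} of a trial as $\sum(J^*-r_t)-\sum O$. A block cut short by the
horizon is given overhead $0$. Before the last block of a trial we have
$\sum(J-r_t)-\sum O\le B$, and the last block adds at most $n\le B$. The trial has
length $\ell\le B/\sigma$, because $B/\sigma$ is a multiple of $n$. Since
$J^*-J\le\sigma-g$,
\begin{equation}\label{eq:cost}
\text{cost}\le2B+(\sigma-g)\ell\le3B-g\ell .
\end{equation}

The scale $\sigma$ starts at $1$ and moves by factors of two. Pair each rejected trial
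at scale $\sigma$ with the latest earlier accepted trial at scale $2\sigma$. Distinct
rejections get distinct partners, because the scale must descend from $2\sigma$ again
before the next trial at $\sigma$. At most one accepted trial per scale is left
unpaired.

The partner has length $B/(2\sigma)$, and $g$ never increases. By \eqref{eq:cost}, a
pair costs at most $6B-gB/(2\sigma)$, where $g$ is the gap during the rejected trial.
This is positive only if $g<12\sigma$. At most $12$ rejections at scale $\sigma$ have
$g<12\sigma$, since each lowers $g$ by $\sigma$. So each scale contributes at most
$12\cdot6B+3B=75B$.

A scale $\sigma<1$ is reached only if $B/(2\sigma)\le T$. As $B\geq64$, there are at
most $\log_2T$ scales. Including the last, unfinished trial, the total cost is at most
$78B\log_2T$.

It remains to add back the overhead. The stopping rule is checked at least every
second block, and each block has $O\le8Hn$. So the overhead of the stage is at most
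$B\log_2T+16Hn\le2B\log_2T$. \qed

\subsection{Proof of Corollary~\ref{cor} and Eq.~\eqref{eq:profile}}

With $\delta=1/T$, Theorem~\ref{thm:upper} gives
$\E R_T=\otil(H(m\lambda+A\,\E\Gamma_T(m)))$ for every power of two $m$.

For (a), subadditivity gives $\Gamma_T(m)\le C(\lceil T/m\rceil+L)$. Take $m$ of order
$\sqrt{CAT/\lambda}$. If this value is outside $[1,T]$, the claimed bound is at least
$T$.

For \eqref{eq:profile}, we have $\E\Gamma_T(m)\le36\,T\psi(m)/m$ when
$m\le T/\lambda$. Larger $m$ give a bound above $T$. Rounding $m$ down to a power of
two loses at most a factor of $2$. Part (b) follows in the same way, with $m$ of order
$(CAT/\lambda)^{1/(2-\alpha)}$.

For (c), let the value functions take values in multiples of $1/T$. Use either all
deterministic policies, or a net of radius $1/(HT)$ in $\ell_1$ at each state. Rounding
$(v,\pi)$ lowers the gain in the Bellman inequality by at most $3/T$. We have
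$\lambda=\otil(S)$ in the first case and $\lambda=\otil(SA)$ in the second. Apply (a)
with the uniform base measure, $C=S$ and $L=0$. \qed

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{The construction}

\paragraph{Parameters.}
Let $\beta=1000$ and $c'=16\beta^2$. The function $n^2/\psi(n)$ increases continuously
from $1$ to $\infty$. So there is a real $n\ge1$ with
\begin{equation}\label{eq:n}
16\beta^2A\lambda n^2=T\psi(n).
\end{equation}
Set
\[
L=\lfloor\log_2\psi(n)\rfloor,\qquad
M=\Big\lceil\frac{\beta n}{\psi(n)}\Big\rceil,\qquad
N=2^LM(A-2),
\]
\[
K=\Big\lfloor\frac\lambda{\ln N}\Big\rfloor,\qquad
h=\min\Big\{M,\frac H{2L+4}\Big\},\qquad
\kappa=\frac{2K}T .
\]
Then $\beta\le M\le2\beta n/\psi(n)$ and $\beta An/6\le N\le2\beta An$. By
\eqref{eq:n}, $4\lambda MN\le T$. In particular $N\le T$, and the hypotheses of the
theorem give
\[
\frac\lambda{2\ln T}\le K\le\lambda,\qquad h\ge1,\qquad\kappa MN\le\frac12 .
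\]

\paragraph{One world.}
The rooms are the nodes of a complete binary tree of depth $L$. Room $i$ has $M$
ordinary states $(i,y)$ with reward $\frac12$, a bad state with reward $0$, and a good
state with reward $1$. To \emph{enter} a room is to move to a uniformly random ordinary
state in it. From a bad or good state, every action enters the same room with
probability $1/h$ and otherwise leaves the state unchanged. At ordinary states there
are three kinds of action.
\begin{itemize}
\item A \emph{move} toward an adjacent room enters it with probability $1/M$, and
otherwise re-enters the current room. There is one move for each neighbor.
\item In a leaf room, $A-2$ of the actions are \emph{attempts}.
\item All remaining actions \emph{wait}, that is, they re-enter the current room. A
leaf has at least one such action.
\end{itemize}
A \emph{door} consists of an ordinary state of a leaf and an attempt, so there are $N$
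doors. One secret door, at a state $(i^*,y^*)$, leads to the good state of its room.
Every other door leads to the bad state of its room.

\paragraph{The MDP.}
Arrange $K$ worlds in a cycle, each with its own secret door. Start by entering the
root room of world $1$. At each step, independently with probability $\kappa$, a
\emph{jump} replaces the transition above, and the agent enters the root room of the
next world. This gives $N^K\le e^\lambda$ MDPs. In each, the reachable states
communicate and all other states are transient under every policy.

\subsection{The optimal value function}

Consider one world without jumps. Put $\epsilon=h/(2(M+h))$ and
$J_0=\frac12+\epsilon$. Then $h(1-J_0)=\epsilon M$ and
$h/(4M)\le\epsilon\le h/(2M)$. Let $u_i=-\epsilon M\operatorname{dist}(i,i^*)$, and
define
\begin{align*}
v_0(\text{bad state of }i)&=u_i-hJ_0, &
v_0(i,y)&=u_i\quad(i\ne i^*),\\
v_0(\text{good state of }i)&=u_i+\epsilon M, &
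v_0(i^*,y)&=-\epsilon+\epsilon M\,\mathbf 1[y=y^*].
\end{align*}
The mean of $v_0$ on entering room $i$ is $u_i$. Substitution shows that $(J_0,v_0)$
solves the Bellman optimality equation. The maximizing actions move toward $i^*$, wait
there, and use the secret door when it appears. The span of $v_0$ is at most
$D:=h(L+2)\le H/2$.

Let $V$ be the optimal value of this world with discount factor $1-\kappa$. Lemma~2 of
\citet{wei2020} states that, in a weakly communicating MDP with optimal gain $J_0$ and
optimal value function $v_0$, every state satisfies
$|J_0-\kappa V(x)|\le\kappa\spn(v_0)$.

Let $\bar V$ be the mean of $V$ on entering the root. All choices of the secret door
give isomorphic worlds, so $\bar V$ does not depend on that choice. Using the
corresponding $V$ in each world, we have
\[
\max_a\big\{r(x)+(1-\kappa)\,\E_0[V(x')\mid x,a]+\kappa\bar V\big\}=V(x)+\kappa\bar V,
\]
where $\E_0$ refers to the dynamics without jumps. This is the optimality equation of
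the full MDP. Its optimal gain is therefore
\begin{equation}\label{eq:gain}
J^*=\kappa\bar V\ge J_0-\kappa D,
\end{equation}
and its optimal value function has span at most $2D\le H$. Shift these functions into
$[0,H]$, and let $\calF$ consist of them and their greedy policies.

\subsection{The novelty profile}

Let $\calG_t$ also reveal the room of $x_{t+1}$ and whether that state is ordinary,
bad or good. Each room then accounts for at most three laws $P_t$.

Consider an interval of length $m\le T/\lambda$. In expectation it contains
$\kappa m\le2$ jumps and at most $m/M$ successful moves. If $m\le n$, the expected
number of rooms reached is at most
\[
3+m/M\le3+m\psi(n)/n\le4\psi(m).
\]
If $m>n$, at most three worlds are reached in expectation, and so at most
$3\cdot2^{L+1}\le6\psi(m)$ rooms. In both cases $\E\Gamma(I)\le18\psi(m)$.

\subsection{The regret}

Choose the $K$ secret doors independently and uniformly, and let $\ell=MN$. If the
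first visit to world $k$ begins after at most $T-\ell$ steps, we say that
\emph{search $k$} begins at that time. It ends as soon as one of the following has
occurred: a jump, $\ell$ steps, $\lfloor N/2\rfloor$ attempts, or an attempt at the
secret door.

The expected number of steps before world $k$ is at most
$(K-1)/\kappa=\frac T2(1-\frac1K)$. Also $T-\ell\ge T(1-\frac1{4K})$. By Markov's
inequality, each search takes place with probability at least $\frac12$.

\paragraph{Inside a search.}
No step of a search starts in a good state. So $J_0-r_t\ge\epsilon$ at every step, and
$J_0-r_t=\epsilon+\frac12$ in bad states.

Condition on the past. The secret door of the current world is still uniform. Couple
the search with one in a \emph{blank} world, where all doors are bad. In the blank
search, let $\tau$ be the number of steps, $\tau_b$ the number of steps in bad states,
and $Z\le N/2$ the number of attempts. Given the blank search, the secret door is not
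among those attempted with probability at least $\frac12$. In that case the two searches
coincide. Hence
\[
\E\sum_{\text{search}}(J_0-r_t)\ge\tfrac12\,\E\big[\epsilon\tau+\tfrac12\tau_b\big].
\]

Every attempt except possibly the last is followed, within the search, by a return
from a bad state. Each step in a bad state produces a return with probability at most
$1/h$. So $\E\tau_b\ge h(\E Z-1)$.

With probability at least $1-\kappa\ell\ge\frac12$, there is no jump for $\ell$ steps.
Then $\tau=\ell$ or $Z=\lfloor N/2\rfloor$. Since $\epsilon\ell\ge hN/4$, either case
gives $\epsilon\tau+hZ/2\ge h(N-1)/4$. As $N\geq\beta$,
\[
\E\sum_{\text{search}}(J_0-r_t)
\ge\frac12\Big(\frac{h(N-1)}8-\frac h2\Big)\ge\frac{hN}{20}.
\]

\paragraph{Outside the searches.}
Condition on the secret doors, and define $v_0$ in every world as above. Its range is
the same in all worlds. The optimality equation without jumps gives, for every action,
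\[
J_0-r_t\ge\E[v_0(x_{t+1})\mid x_t,a_t]-v_0(x_t)-\kappa D .
\]
Whether a step lies in a search is determined before that step. The steps outside the
searches form at most $K+1$ intervals, and $v_0$ telescopes on each. So their expected
contribution to $\sum(J_0-r_t)$ is at least $-(K+1)D-\kappa DT\ge-4KD$.

\paragraph{Combining the bounds.}
By \eqref{eq:gain}, replacing $J_0$ with $J^*$ loses at most $2KD$. Also
$L+2\le2^{L+1}\le2N/M$, so $D\le2hN/\beta$. Therefore
\[
\E R_T\ge\frac{KhN}{40}-6KD\ge\frac{KhN}{80}
=\Omega\Big(\frac{h\,An\lambda}{\ln T}\Big).
\]
If $h=M$, then \eqref{eq:n} gives $hAn\lambda\ge T/(16\beta)$. Otherwise
$h\ge H/(2\log_2T+4)$, and \eqref{eq:n} gives
\[
(1+16\beta^2)\,An\lambda=An\lambda+\frac{T\psi(n)}n
\ge\min_{m\ge1}\Big(Am\lambda+\frac{T\psi(m)}m\Big).
\]
In both cases the claimed bound holds on average over the secret doors. It therefore
holds for some MDP of the family. \qed

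\end{document}
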